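# Freezing Any Algorithm for the Contextual Bandit Problem with Piled Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the contextual bandit problem with $K$ actions and adversarial contexts when rewards arrive in piles of $n$. Pseudo-reward algorithms change their policy inside a pile, in response to contexts whose rewards are still missing. We determine how much this can gain over a *frozen* algorithm, which uses one randomized policy for the whole pile. For any finite class $\mathcal F$ of payoff functions, we convert any algorithm with regret $R$, even one that needs immediate rewards, into a frozen algorithm with regret $(1+\epsilon)KR+O(n\ln|\mathcal F|/\epsilon^2)$, instance by instance. The factor $K$ cannot be lowered below $K-4$, and the additive term has the optimal order. For linear payoffs over any compact set of contexts, we identify the additive price of piling through Kolmogorov widths. There, no use of the contexts inside a pile improves the minimax regret by more than $K$ times a squared logarithm.

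**Keywords:** contextual bandit, piled rewards, pseudo reward, black-box reduction

## 1 Introduction

In the contextual bandit problem (CBP), an algorithm repeatedly sees a context, picks one of $K$ actions, and learns the reward of that action only. The traditional setting returns each reward before the next context arrives. Huang and Lin [10] introduced the *piled-reward setting*, motivated by ad exchanges that report clicks in bulk. It has $T$ rounds of $n$ steps, and the rewards of a round are delivered together at its end.

Their main idea is that the contexts of an unfinished round are useful even without rewards. Their algorithm LinUCBPR attaches a pseudo reward to each such context and updates its policy after every step, much as GP-BUCB [6] does in Bayesian optimization. In their experiments, it beats both naïve LinUCB and the random exploration of $\epsilon$-Greedy. Their regret bound in dimension $d$, however, is $\tilde O(n\sqrt{dKT})$ with or without pseudo rewards.

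So the value of the idea remains open. How much can *any* use of the contexts within a round gain over a *frozen* algorithm, which fixes a randomized policy when the round starts? Provodin et al. [16] also raise changing the policy within a batch as an open direction. The question matters in practice, because a frozen policy can be copied to servers that never communicate.

Both kinds of algorithm have been studied for linear payoffs [5, 9, 18, 21], and Zhang et al. [22] compare context-blind and context-aware batches under i.i.d. contexts. Those results concern particular algorithms or worst-case rates. Among general reductions, the queue method of Joulani et al. [12] is non-contextual, while their reduction for arbitrary contexts loses a factor that grows with $n$. Yang et al. [20] need a base algorithm that is already batched. For finite payoff classes with adversarial contexts, the bound of Levy et al. [14] contains the term $n\sqrt{nT\ln|\mathcal F|}$ when applied to piles.

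In this paper, we answer the question for all algorithms at once.

- **A general reduction (Theorem 1).** Any algorithm can be frozen at the cost of a factor $(1+\epsilon)K$ and an additive term $O(n\ln|\mathcal F|/\epsilon^2)$.
- **Linear payoffs (Theorem 2).** In the model of [10], over any compact context set, freezing multiplies the minimax regret by at most $O(K\ln^2(2nT))$.
- **Contexts independent of the model (Theorem 3).** Under any prior, one parameter-free frozen rule is within a factor $2K$ of every piled algorithm, with no additive term.
- **Lower bounds (Theorems 4 and 5).** Using the contexts within a round can save a factor $K-4$. With two actions, it can reduce the regret from $\Omega(n\ln|\mathcal F|)$ to $O(n+\ln|\mathcal F|)$.

Section 2 defines the setting, and Section 3 presents the reduction. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 concludes.

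## 2 Preliminaries

We write $[K]=\{1,\dots,K\}$ with $K\ge2$, and $N=nT$. As in [10], $t_i$ is step $i$ of round $t$. A generic step is denoted by $\tau$. All maps are assumed measurable.

A *model* $M$ assigns a reward distribution with bounded mean $f_M(x,a)$ to each context $x\in\mathcal X$ and action $a\in[K]$. We call $f_M$ the *payoff function*. The *gap* of an action is
$$\Delta_M(x,a)=\max_b f_M(x,b)-f_M(x,a).$$

At step $\tau$, the environment chooses $x_\tau$, the algorithm chooses $a_\tau$, and a fresh reward is drawn from $M$. The environment knows $M$ and the algorithm, may randomize, and sees all earlier actions and rewards. The regret of an algorithm $\mathcal A$ on $M$ is
$$R_{\mathcal A}(M)=\sup_{\text{environments}}\ \mathbb E\sum_{\tau}\Delta_M(x_\tau,a_\tau),$$
where the sum has $N$ steps. We describe $\mathcal A$ by the conditional distribution of its next action, given what it has observed.

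We compare three kinds of algorithms.

- A *traditional* algorithm receives every reward immediately.
- A *piled* algorithm remembers all earlier contexts and actions, but receives rewards only at the ends of rounds. Every pseudo-reward scheme is of this kind.
- A *frozen* algorithm is a piled algorithm that chooses a policy $\pi_t(\cdot\mid x)$ before round $t$, possibly at random. It draws each action of the round independently from this policy.

A *problem* is a set of models. Let $V^{\rm trad}\le V^{\rm pile}\le V^{\rm froz}$ be the values of $\inf_{\mathcal A}\sup_M R_{\mathcal A}(M)$ over the three kinds.

We always have $V^{\rm froz}\le nV^{\rm trad}$. Indeed, one can play the current policy of a traditional algorithm for a whole round and then show it one uniformly chosen step. Our goal is a factor that does not depend on $n$.

## 3 Proposed Algorithm

Our algorithm, FrozenReplay, runs a given traditional algorithm $\mathcal A$ on a subsequence of the delivered data. A piled algorithm can also serve as $\mathcal A$, since it is a traditional algorithm that uses its rewards late. The construction has three parts.

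**Replay.** We select the subsequence by rejection sampling, as in offline evaluation [7, 15]. Suppose $a_\tau$ was drawn from $\pi=\pi_t(\cdot\mid x_\tau)$. Let $p$ be the action distribution of $\mathcal A$ at $x_\tau$, given the steps kept so far. Define
$$b_\tau\in\operatorname*{argmin}_{a:\,p(a)>0}\frac{\pi(a)}{p(a)},\qquad \alpha_\tau=\frac{\pi(b_\tau)}{p(b_\tau)}.\tag{1}$$
We keep the step with probability $\alpha_\tau p(a_\tau)/\pi(a_\tau)$. The action $b_\tau$ is the *bottleneck*: the one we supply least often relative to the demand of $\mathcal A$.

**The policy.** A frozen policy cannot foresee the bottleneck, so it spends equal regret on every action. Given nonnegative gap estimates $\bar c_t(x,a)$ and a parameter $\epsilon\in(0,1]$, let
$$\mu_t(x)=\min_a\bar c_t(x,a),\qquad h_t(x,a)=\frac{\mu_t(x)}{\bar c_t(x,a)},\qquad Z_t(x)=\max\Big\{\sum_a h_t(x,a),\ \epsilon K\Big\},\tag{2}$$
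with $0/0=1$. The policy $\pi_t$ gives each action probability $h_t(x,a)/Z_t(x)$. It adds any remaining probability to a minimizer of $\bar c_t(x,\cdot)$.

Sampling inversely to cost goes back to the Harmonic algorithm [17] and to inverse gap weighting [2, 8]. Equalizing regret across alternatives is also used in model selection [1].

**The gap estimates.** We obtain $\bar c_t$ from experts. A *gap system* consists of finitely many levels $j$, each with a finite set of experts $\mathcal G_j$ and a scale $\lambda_j>0$. Before round $t$, each expert $g$ announces a function $g_t:\mathcal X\times[K]\to[0,1]$, which may depend on the contexts of earlier rounds. The *size* of the system is
$$H=\sum_j\lambda_j\ln|\mathcal G_j|.$$

**Definition 1.** A gap system *$(\chi,\zeta)$-covers* $M$ if every context sequence admits experts $g^j\in\mathcal G_j$ and numbers $\zeta_t\ge0$, with $\sum_t\zeta_t\le\zeta$, such that
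$$\Delta_M(x,a)-\zeta_t\ \le\ \sum_j\lambda_jg^j_t(x,a)\ \le\ \chi\,\Delta_M(x,a)$$
for every round $t$, every context $x$ of that round, and every action $a$.

For a finite class $\mathcal F$ of $[0,1]$-valued payoff functions, take one level of scale 1 whose experts are the gap functions. This gives $\chi=1$, $\zeta=0$ and $H\le\ln|\mathcal F|$.

We do not score an expert by its fit to the rewards. We compare the regret it attributes to us with the regret it attributes to $\mathcal A$ at the bottlenecks:
$$P_t(g)=\frac1n\sum_{i=1}^n\sum_a\pi_t(a\mid x_{t_i})\,g_t(x_{t_i},a),\qquad Q_t(g)=\frac Kn\sum_{i=1}^n\frac{h_t(x_{t_i},b_{t_i})}{Z_t(x_{t_i})}\,g_t(x_{t_i},b_{t_i}).\tag{3}$$
An expert gains weight when, by its account, we are paying too much for the progress of $\mathcal A$.

**Algorithm 1** FrozenReplay under the piled-reward setting

*Parameters:* an algorithm $\mathcal A$, a gap system, and $\epsilon\in(0,1]$.

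*Initialize:* $\eta=\epsilon^2/8$, and $w(g)=1$ for every expert.

For $t=1,\dots,T$:

1. Normalize the weights on each $\mathcal G_j$ to a distribution $q_{t,j}$, and set $\bar c_t=\sum_j\lambda_j\,\mathbb E_{g\sim q_{t,j}}[g_t]$.
2. Play the policy $\pi_t$ of (2) for the whole round, and receive the pile.
3. For $i=1,\dots,n$, apply (1) to step $t_i$. If the step is kept, give its context, action and reward to $\mathcal A$.
4. Multiply each $w(g)$ by $1+\eta\big(P_t(g)-(1+\epsilon)Q_t(g)\big)$.

The last line is the Prod update of [4].

## 4 Theoretical Analysis

### 4.1 Regret for FrozenReplay under the piled-reward setting

We first show that the regret of $\mathcal A$ pays for the bottleneck actions.

**Lemma 1.** *For every model and environment,*
$$\mathbb E\sum_{t,i}\pi_t(b_{t_i}\mid x_{t_i})\,\Delta_M(x_{t_i},b_{t_i})\le R_{\mathcal A}(M).$$

*Proof.* The replay of a step uses nothing from later steps, so we may analyze it as if it happened right after the step. Condition on $x_\tau$ and on everything earlier, including the earlier replay decisions. By (1), $\alpha_\tau p\le\pi$ entrywise, and so $\alpha_\tau\le1$. The probability that we play $a$ and keep the step is $\alpha_\tau p(a)$.

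An environment facing $\mathcal A$ can therefore generate the whole process as follows.

- With probability $\alpha_\tau$, it presents $x_\tau$ to $\mathcal A$ and records the resulting action and reward.
- Otherwise, it privately draws an action from $(\pi-\alpha_\tau p)/(1-\alpha_\tau)$ and a reward from $M$.

This environment is valid, because it decides to present a context before $\mathcal A$ draws the action. It fills the remaining steps of $\mathcal A$ with arbitrary contexts. Since gaps are nonnegative,
$$\mathbb E\sum_\tau\sum_a\alpha_\tau p(a)\Delta_M(x_\tau,a)\le R_{\mathcal A}(M).$$
Keep only the term $a=b_\tau$, for which $\alpha_\tau p(b_\tau)=\pi(b_\tau)$. ∎

The next lemma holds on every run.

**Lemma 2.** *For any experts $g^j\in\mathcal G_j$, let $P=\sum_{t,j}\lambda_jP_t(g^j)$ and $Q=\sum_{t,j}\lambda_jQ_t(g^j)$. Then $P\le(1+3\epsilon)Q+11H/\epsilon^2$.*

*Proof.* Fix a round and a context, and drop them from the notation. By (2), $h(a)\bar c(a)=\mu$ for every action $a$. Probability remains for the minimizer only when $Z=\epsilon K$, and it then costs at most $\mu=\epsilon K\mu/Z$. Hence, whichever action $b$ is the bottleneck,
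$$\sum_a\pi(a)\bar c(a)\le(1+\epsilon)\frac{K\mu}{Z}=(1+\epsilon)K\,\frac{h(b)}{Z}\,\bar c(b).$$
Let $z_t(g)=\eta\big(P_t(g)-(1+\epsilon)Q_t(g)\big)$. Summing the last inequality over the round gives
$$\sum_j\lambda_j\,\mathbb E_{g\sim q_{t,j}}[z_t(g)]\le0.\tag{4}$$

We have $P_t(g)\in[0,1]$ and $Q_t(g)\in[0,1/\epsilon]$. Thus $|z_t(g)|\le\epsilon/4$, and the weights stay positive. Consider the potential
$$\Phi=\sum_j\lambda_j\ln\sum_{g\in\mathcal G_j}w(g).$$
It starts at $H$. In round $t$ it changes by $\sum_j\lambda_j\ln(1+\mathbb E_{q_{t,j}}[z_t])$, which is at most zero by (4). Keeping only $g^j$ in each inner sum, we obtain
$$\sum_{t,j}\lambda_j\ln\big(1+z_t(g^j)\big)\le H.$$
For $|z|\le\epsilon/4$, we have $\ln(1+z)\ge z-z^2\ge z-\epsilon|z|/4$. Therefore
$$(1-\epsilon/4)P-(1+\epsilon/4)(1+\epsilon)Q\le H/\eta.$$
For $\epsilon\le1$, we have $(1+\epsilon/4)(1+\epsilon)\le(1+3\epsilon)(1-\epsilon/4)$ and $\eta(1-\epsilon/4)\ge\epsilon^2/11$. The lemma follows. ∎

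Together, the two lemmas give the main theorem.

**Theorem 1.** *For every algorithm $\mathcal A$ and every model $M$ that the gap system $(\chi,\zeta)$-covers, the regret of FrozenReplay on $M$ is at most*
$$(1+3\epsilon)\chi K\,R_{\mathcal A}(M)+\frac{11nH}{\epsilon^2}+n\zeta.$$
*In particular, for a finite class $\mathcal F$ of $[0,1]$-valued payoff functions, its regret on every $M$ with $f_M\in\mathcal F$ is at most*
$$(1+3\epsilon)K\,R_{\mathcal A}(M)+\frac{11n\ln|\mathcal F|}{\epsilon^2}.$$

*Proof.* For the realized contexts, choose the experts of Definition 1. By that definition and $h_t/Z_t\le\pi_t$,
$$\sum_{t,i}\sum_a\pi_t(a\mid x_{t_i})\Delta_M(x_{t_i},a)\le nP+n\zeta,$$
$$nQ\le\chi K\sum_{t,i}\pi_t(b_{t_i}\mid x_{t_i})\Delta_M(x_{t_i},b_{t_i}).$$
Lemma 2 holds for all choices of experts simultaneously, so it links these two inequalities. Take expectations and apply Lemma 1. ∎

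Because the bound holds model by model, a gap-dependent or variance-dependent guarantee of $\mathcal A$ carries over along with its worst-case guarantee. The guarantee must hold against adaptive contexts, as in our definition of $R_{\mathcal A}$.

The theorem also handles arbitrary delays of at most $n$ steps. Running separate copies on the odd and even blocks of $n$ steps at most doubles the bound.

### 4.2 Regret for linear payoffs

We now take the model of [10], where $f_M(\mathbf x,a)=\mathbf x^\top\mathbf u_a$ and $\|\mathbf u_a\|_2\le1$. The contexts lie in an arbitrary known compact set $\mathcal X\subset\mathbb R^d$ that contains a nonzero vector. Define the Kolmogorov widths $\sigma_D$ and the quantity $W$ by
$$\sigma_D=\min_{\dim S\le D}\ \max_{\mathbf x\in\mathcal X}\operatorname{dist}(\mathbf x,S),\qquad W=\max_{1\le D\le T}\sqrt D\,\sigma_{D-1},$$
where $S$ ranges over linear subspaces. The next two lemmas identify $nW$ as the price of piling. The first encodes the corrections of an online learner as experts, following [3, 11].

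**Lemma 3.** *There is a gap system of size $H=O(KW\ln^2(2N))$ that covers every linear model with $\chi=6$ and $\zeta=O(KW\ln(2N))$.*

*Proof.* For $j=0,\dots,J=\lfloor\log_2T\rfloor$, let $e_j=W2^{-j}$ and $\lambda_j=3e_j/2$. By the definition of $W$, there is a subspace $S_j$ of dimension below $2^j$ such that every context has $\|\mathbf x^\perp\|^2\le We_j$. Here $\perp$ denotes the component orthogonal to $S_j$. Also, $\|\mathbf x\|\le\sigma_0\le W$.

An expert of level $j$ specifies two things for each action $a$:

- a point $\mathbf v_a$ in a $2^{-j-3}$-net of the unit ball of $S_j$;
- a list of at most $64\cdot2^j$ corrections, each consisting of a time step and a sign.

The expert starts with $\mathbf w_a=\mathbf 0$. After a round containing a step $\tau$ listed for $a$, it adds $\pm\mathbf x_\tau^\perp/(8W)$ to $\mathbf w_a$. During a round containing any listed step, it is *silent* and announces zero. In the other rounds, it predicts the payoffs $\mathbf x^\top(\mathbf v_a+\mathbf w_a)$ and announces the indicator that the predicted gap is at least $e_j$.

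The volume bound for nets gives
$$\ln|\mathcal G_j|\le K2^j\big(\ln(17T)+64\ln(2N+1)\big),$$
which proves the bound on $H$.

Fix a model and a context sequence. Choose $\mathbf v_a$ nearest to the projection of $\mathbf u_a$ on $S_j$. This contributes a prediction error of at most $e_j/8$. Build the lists round by round. If some context and action of the round have
$$|\mathbf x^\top(\mathbf u_a^\perp-\mathbf w_a)|>e_j/8,$$
list one such step with the sign of this error. The correction reduces $\|\mathbf u_a^\perp-\mathbf w_a\|^2$ by more than
$$2\cdot\frac{e_j}{8}\cdot\frac1{8W}-\frac{We_j}{64W^2}=\frac{2^{-j}}{64}.$$
This squared norm starts at most at 1. The lists therefore have the allowed length, and the expert is silent in at most $64K2^j$ rounds.

In every other round, the predicted gaps are accurate to within $e_j/2$. An announcement of 1 then implies $e_j\le2\Delta_M$, so $\sum_j\lambda_jg_t^j\le6\Delta_M$.

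Conversely, each non-silent level with $e_j\le2\Delta_M/3$ announces 1. Since $\Delta_M\le2W$, the values $e_j\le2\Delta_M/3$ sum to at least $2\Delta_M/3-e_J$. We can thus take
$$\zeta_t=\tfrac32e_J+\sum_{j\text{ silent in round }t}\lambda_j.$$
These numbers sum to at most $3W+96KW(J+1)$. ∎

**Lemma 4.** *For the problem of all linear models with standard Gaussian noise, $V^{\rm pile}\ge nW/8$.*

*Proof.* Let $D$ attain the maximum in the definition of $W$, and let $\sigma=\sigma_{D-1}$. Choose $\mathbf x_1,\dots,\mathbf x_D\in\mathcal X$ spanning the largest $D$-dimensional volume. Each is at distance at least $\sigma$ from the span of the others, since otherwise replacing it would increase the volume. Hence there are vectors $\mathbf v_t$ with $\mathbf v_t^\top\mathbf x_s=\mathbf 1[s=t]$ and $\|\mathbf v_t\|\le1/\sigma$.

Let $\beta=\sigma/(2\sqrt D)$, and draw independent uniform signs $\xi_t$. Set $\mathbf u_1=\beta\sum_t\xi_t\mathbf v_t$, and set all other weight vectors to zero. Present $\mathbf x_t$ throughout round $t\le D$.

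Earlier rewards are independent of $\xi_t$, so the expected regret in these rounds is $nD\beta/2$. For each choice of signs, it is at most $nD\beta$. Since $\mathbb E\|\mathbf u_1\|^2\le1/4$, the signs that violate $\|\mathbf u_1\|\le1$ have probability at most $1/4$. Some admissible choice thus has regret at least $nD\beta/4=nW/8$. ∎

Theorem 1 with $\epsilon=1$ now gives the following result.

**Theorem 2.** *For every compact context set, every algorithm $\mathcal A$ and every linear model $M$, FrozenReplay has regret at most*
$$24K\,R_{\mathcal A}(M)+O\big(KnW\ln^2(2N)\big).$$
*For the problem of all linear models with standard Gaussian noise,*
$$\max\{V^{\rm trad},\,nW/8\}\le V^{\rm pile}\le V^{\rm froz}\le24K\,V^{\rm trad}+O\big(KnW\ln^2(2N)\big).$$
*In particular, $V^{\rm froz}\le O(K\ln^2(2N))\,V^{\rm pile}$.*

None of the constants depends on $d$. If $\sigma_{D-1}=O(D^{-1/2})$, then $W=O(1)$. For contexts in the unit ball, $W\le\sqrt{\min\{d,T\}}$.

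As an example, fix $K$ and take $\mathcal A$ to be SquareCB [8], whose regret against adaptive contexts is then $\tilde O(\sqrt{dN})$. The frozen algorithm has regret
$$\tilde O\big(\sqrt{dN}+n\sqrt{\min\{d,T\}}\big),$$
compared with $\tilde O(n\sqrt{dT})$ in [10]. Concatenating the feature vectors of the actions gives the same rate in the model of Han et al. [9]. It matches their lower bound for $K=2$ and $N\ge d^2$, whereas their upper bound has the additive term $nd$.

### 4.3 Regret under a prior

The additive term disappears if the contexts carry no information about the model and the competitor also faces piles. Let $M$ be drawn from a known prior $\nu$, with uniformly bounded gaps. The *harmonic rule* takes $\bar c_t(x,a)$ to be the posterior mean of $\Delta_M(x,a)$ at the start of round $t$. It plays $\pi_t(a\mid x)\propto h_t(x,a)$, with $h_t$ as in (2). The rule has no parameter and does not use $\mathcal A$.

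**Theorem 3.** *For every prior $\nu$, every fixed context sequence and every piled algorithm $\mathcal A$, the Bayesian regret of the harmonic rule is at most $2K\,\mathbb E_{M\sim\nu}[R_{\mathcal A}(M)]$. For $n=1$, the factor is $K$.*

*Proof.* For the analysis only, replay the data to two copies of $\mathcal A$. At the start of a real round, one copy is active. The other is idle at the start of one of its own rounds.

Offer the steps to the active copy by (1), until its own round has $n$ kept steps. Then make the other copy active. The second copy cannot complete a round in the fewer than $n$ steps that remain. When the real pile arrives, a completed copy receives its rewards and becomes the idle one. Thus no decision of either copy uses a reward from the current real round.

Given the earlier real rounds, $b_{t_i}$ is a function of the replay coins and the earlier actions of round $t$. It is therefore conditionally independent of $M$. The product $\pi_t(a\mid x)\bar c_t(x,a)$ is the same for all $a$, so
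$$\mathbb E\big[\pi_t(b_{t_i}\mid x_{t_i})\Delta_M(x_{t_i},b_{t_i})\big]=\mathbb E\big[\pi_t(b_{t_i}\mid x_{t_i})\bar c_t(x_{t_i},b_{t_i})\big]=\frac1K\,\mathbb E\big[\Delta_M(x_{t_i},a_{t_i})\big].$$
Apply the proof of Lemma 1 to each copy, with its environment simulating the other copy. The left sides sum to at most $2\,\mathbb E_\nu[R_{\mathcal A}(M)]$. For $n=1$, one copy suffices. ∎

With a single context, $\mathcal A$ can be the Bayes-optimal piled algorithm. The harmonic rule is then a $2K$-approximation to the optimal Bayesian regret, for any correlated prior and all horizons simultaneously.

## 5 Lower Bounds

We now show that both terms of Theorem 1 are needed, even when $\mathcal A$ is piled. The constructions share a device in which two contexts reveal something that a single context does not.

Let $p>\max\{n,K\}$ be a prime. A context is a pair $x=(j,y)\in[T]\times\mathbb Z_p^2$, and $j$ is its *topic*. A model assigns to each topic a line
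$$\ell_j=\{(v,\beta_j+\kappa_jv):v\in\mathbb Z_p\}.$$
The *line environment* presents the context $(t,(i,\beta_t+\kappa_ti))$ at step $t_i$. It never repeats a context. If $\beta_t$ is uniform and independent of the slope $\kappa_t$, then each single context is independent of $\kappa_t$.

### 5.1 The multiplicative factor

Fix $K\ge6$ and let $k=K-4$. A model consists of a bit $s\in\{0,1\}$, lines with slopes $\kappa_j\in[k]$, and a sign $\xi_x$ for each context. Each action produces a Bernoulli outcome with the mean in Table 1. We call an outcome of 1 a click.

**Table 1.** Mean outcomes at the context $x=(j,y)$

| action | mean |
|---|---|
| guess $b\in\{0,1\}$ | $1/2+\delta\,\mathbf 1[b=s]$ |
| probe $a\in[k]$ | $s\gamma\,\mathbf 1[a=\kappa_j]$ |
| test | $s\rho\,\mathbf 1[y\notin\ell_j]$ |
| repeat | $2\rho+s\rho\,\xi_x$ |

There are two versions. In version A, the reward is the outcome. In version B, a guess pays its outcome, while any other action with outcome $r$ pays $(1\pm r)/2$ with a fresh fair sign. That reward reveals $r$ but has mean $1/2$, so version B has only two payoff functions.

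The parameters depend on an integer $\Lambda\to\infty$. Let $\rho=\Lambda^{-1/8}$ and $m=\lceil\Lambda^{1/3}\rceil$, and set the others as in Table 2.

**Table 2.** Parameters of the two versions

| version | $T$ | $n$ | $\gamma$ | $\delta$ | $\omega$ |
|---|---|---|---|---|---|
| A | $\Lambda$ | $\Lambda^6$ | $\Lambda^{-2}$ | $\Lambda^{-4}$ | $1/2$ |
| B | $\Lambda^8$ | $\Lambda^2$ | $\Lambda^{-9}$ | $\Lambda^{-6}$ | $\Lambda^{-6}$ |

Every action other than a guess has gap $(1+o(1))\omega$. With $U=\omega/\gamma$, both versions satisfy
$$\delta N=\Theta(\Lambda U),\qquad\delta n+\omega Tm^2=O(U),\qquad N\delta^2\to0.\tag{5}$$

**Lemma 5.** $V^{\rm pile}\le(1+o(1))\,U\ln\Lambda$.

*Proof.* The algorithm *inspects* each topic during its first $m^2$ visits. It plays test at a new context and repeat at a context seen before. On later visits, it finds a line with slope in $[k]$ that contains the most distinct inspected contexts of the topic, and plays the probe of that slope. No reward is needed for these choices.

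After $L=\lceil\gamma^{-1}\ln\Lambda\rceil$ probes in total, it plays guess 0 until the round ends. It then estimates $s$ as follows and plays that guess from then on.

- If some context has received $m$ repeats, take the first such context. Estimate $s=1$ exactly when the average of its first $m$ repeat outcomes differs from $2\rho$ by more than $\rho/2$.
- Otherwise, estimate $s=1$ exactly when some test or probe has produced a click.

At most $Tm^2$ contexts are inspected. Draw $m$ repeat outcomes for each of them in advance, when it first appears. By Hoeffding's inequality, an error in the first case has probability at most $2Tm^2e^{-m\rho^2/2}$.

In the second case, there is no error if $s=0$. Suppose $s=1$. Every completed inspection contains at least $m$ distinct contexts. The probability of testing at least $m/3$ contexts off their lines without a click is at most $(1-\rho)^{m/3}$.

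If fewer such contexts are tested, the true line contains more than $2m/3$ contexts of each completed inspection. Any other line contains fewer than $m/3+1$. All probes then use the true slope, and the probability of $L$ such probes without a click is at most $(1-\gamma)^L\le1/\Lambda$.

The total error probability is $O(1/\Lambda)$. The regret is thus at most
$$(1+o(1))\,\omega(Tm^2+L)+\delta n+O(\delta N/\Lambda),$$
and (5) finishes the proof. ∎

**Lemma 6.** $V^{\rm froz}\ge(k-o(1))\,U\ln\Lambda$.

*Proof.* Take a frozen algorithm with worst-case regret $V$. Draw all intercepts, slopes and signs independently and uniformly, and use the line environment. Let $\mathbb P_s$ be the joint law of the lines and the history, given $s$.

Under $\mathbb P_0$, each probe has gap at least $\omega$, so the expected number of probes is at most $V/\omega$. The policy $\pi_t$ is independent of $(\beta_t,\kappa_t)$, and each action uses only one context. Each action is therefore independent of $\kappa_t$. The expected number of probes with the true slope is thus at most $V/(k\omega)$.

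No context is repeated, so averaging over its sign makes a repeat outcome Bernoulli$(2\rho)$ under both laws. Tests and wrong probes give outcome 0 under both laws. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\frac{V}{k\omega}\ln\frac1{1-\gamma}+O(N\delta^2)=(1+o(1))\frac{V}{kU}+o(1).$$

Let $E$ be the event that guess 0 is played fewer than $N/2$ times. The regret is at least $\delta N/2$ on $E$ when $s=0$, and on $E^c$ when $s=1$. The Bretagnolle–Huber inequality [13, Theorem 14.2] states that
$$\mathbb P_0(E)+\mathbb P_1(E^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P_0\|\mathbb P_1)}.$$
Hence $V\ge(\delta N/8)e^{-\mathrm{KL}(\mathbb P_0\|\mathbb P_1)}$. If $V\le(1-c)kU\ln\Lambda$ for a fixed $c>0$, this and (5) give $V=\Omega(U\Lambda^{c/2})$. That is a contradiction for large $\Lambda$. ∎

**Theorem 4.** *For every $K\ge6$, each of the following holds along some sequence of problems with $|\mathcal F|=2$ and $n=o(V^{\rm trad})$:*

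*(a) $V^{\rm froz}\ge(K-4-o(1))\,V^{\rm pile}$;*

*(b) $V^{\rm pile}\ge(K-4-o(1))\,V^{\rm trad}$.*

*Each also holds along a sequence of problems with Bernoulli rewards that are covered with $\chi\to1$, $\zeta=0$ and $nH=o(V^{\rm trad})$.*

*Proof.* Lemmas 5 and 6 give (a) in both versions.

For (b), let a context be a topic alone. Give test the mean outcome 0 and repeat the mean outcome $\rho\kappa_j/k$, whatever $s$ is. A traditional algorithm plays repeat on the first $m^2$ visits to each topic. By Hoeffding's inequality, it misidentifies some slope with probability at most $2Te^{-m^2\rho^2/(2k^2)}$. It uses later visits for $L$ probes and estimates $s=1$ exactly when one is clicked. This achieves the bound of Lemma 5.

Against a piled algorithm, present topic $t$ throughout round $t$. The actions of that round are independent of $\kappa_t$. Given the slopes, repeat has the same law for both values of $s$. The proof of Lemma 6 therefore applies and gives (b).

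It remains to check the additive terms. In version B, $|\mathcal F|=2$ and $n=O(U)$. In version A, use two levels. The first has scale $1/2+\delta$ and one expert, the indicator of not guessing. The second has scale $\delta$ and two experts, the indicators of the two guesses. This system has $\chi\to1$, $\zeta=0$ and $nH=n\delta\ln2=O(U)$.

In all cases $V^{\rm froz}=\Omega(U\ln\Lambda)$. Theorem 1 then gives $V^{\rm trad}=\Omega(U\ln\Lambda)$, so $U=o(V^{\rm trad})$. ∎

Thus either step, from traditional to piled or from piled to frozen, can cost almost a factor $K$. By Theorem 1, the two steps together cost only about $K$, apart from the additive term.

### 5.2 The additive term

**Theorem 5.** *For all $n$ and $T$, there is a problem with $K=2$ and $|\mathcal F|=2^T$ in which*
$$V^{\rm pile}\le\frac{n+\log_2|\mathcal F|}{2}\qquad\text{and}\qquad V^{\rm froz}\ge\frac{n\log_2|\mathcal F|}{4}.$$

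*Proof.* Use lines with slopes $\kappa_j\in\{1,2\}$, and encode $(\kappa_1,\dots,\kappa_T)$ as $s\in\mathbb Z_2^T$. A model also assigns a pad $\xi_x\in\mathbb Z_2^T$ to each context.

Every play sends a message. At a context on its line, action 1 sends $\xi_x$ and action 2 sends $\xi_x+s$, as in two-party secret sharing [19]. At a context off its line, both actions send $s$ with a flag. Encode the possible messages as distinct numbers $z\in[0,1/8]$. The reward is
$$\tfrac14+\tfrac12\mathbf 1[a=\kappa_j]\pm z,$$
with a fresh fair sign. It reveals the message, the wrong action has gap $1/2$, and there are $2^T$ payoff functions.

A piled algorithm acts as follows until it knows $s$.

- At a repeated context, it plays the action it did not play the first time.
- At a new context of a known topic, it plays the slope through this context and the first context of the topic, if that slope is 1 or 2.
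- Otherwise, it plays action 1.

Before the first context that is repeated or off its line, it errs at most once per topic. That context ensures that $s$ is known at the end of its round. The algorithm therefore makes at most $T+n$ errors.

Against a frozen algorithm, draw all parameters independently and uniformly, and use the line environment. No context repeats, so the messages are independent, uniform, and independent of the lines. The policy $\pi_t$ is thus independent of $(\beta_t,\kappa_t)$. Each action is wrong with probability $1/2$, and the expected regret is $nT/4$. ∎

For $T=n$, the ratio $V^{\rm froz}/V^{\rm pile}$ is at least $n/4$. By Section 2, it can never exceed $n$.

## 6 Conclusion

We have determined what the contexts of an unfinished pile can be worth. For a finite payoff class, they save at most a factor of about $K$ and an additive $O(n\ln|\mathcal F|)$, and each saving is nearly attained. For linear payoffs with a fixed number of actions, randomization can replace pseudo rewards up to logarithmic factors in the minimax regret, on every compact context set.

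Two questions remain open. First, our lower bounds use specially constructed models, and we do not know whether the factor $K$ in Theorem 2 is necessary for the full linear class. Second, FrozenReplay enumerates its experts. This is efficient for an explicitly listed finite class but takes exponential time for the system of Lemma 3, so an efficient version of Theorem 2 is still needed.
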